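\documentclass[prl,aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Two Arrows of Time: Worst-Case Dynamics of a Nanoscale System in a Random-Matrix Bath}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Derivations of irreversible dynamics usually require an uncorrelated or typical initial state. We remove this requirement for a finite quantum system coupled, at any fixed strength, to a large bath through Gaussian random matrices with smooth, strictly positive band profiles. For an irreducible coupling, every state in a wide energy shell responds to any bounded driving as a mixture of just two reduced histories, one causal and one anticausal. The weight of the causal history can only increase. The state may be tailored to the realization of the coupling. The time-integrated squared error is bounded independently of the state and of the duration, provided that the bath is taken large first. Without driving, and at a well-defined bath temperature, both histories equal the thermal state. Every eigenstate well inside the shell is then thermal, and so is every superposition over an energy range $\delta$, up to an error of order $\sqrt\delta$.
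\end{abstract}

\maketitle

How irreversible behavior arises from the Schr\"odinger equation is a central question of statistical mechanics. The eigenstate thermalization hypothesis (ETH)~\cite{ETH} controls averages over infinite times, and it has been proved for several random matrix ensembles~\cite{CES,ER,CEH}. Results at finite times mostly assume that the initial state is typical, or that it is chosen independently of the random Hamiltonian~\cite{LP,Reimann,Vikram}. Some such assumption seems unavoidable. As Loschmidt objected to Boltzmann, every dissipative trajectory can be run backwards, and ETH itself permits large revivals~\cite{KG}. Which histories can a small system follow if nothing is assumed about its correlations with the bath?

Genway, Ho and Lee~\cite{GHL} described a nanoscale system in an interacting bath by a banded random coupling. With a Brownian approximation, they computed the ensemble-averaged relaxation of a product state beyond weak coupling and recovered ETH on average. In this Letter we treat a single realization of such a coupling, all states of an energy shell at once, and time-dependent driving. For smooth positive band profiles, irreducible couplings and a large bath, we prove [Eq.~\eqref{eq:main}] that Loschmidt's reversed history is the \emph{only} alternative to the usual one. Each state gives a mixture of the two, and weight can pass only from the reversed history to the usual one. This is an $H$-theorem with no hypothesis of molecular chaos.

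The closest results that we know for all initial states concern undriven systems. Goldstein, Hara and Tasaki~\cite{GHT} obtain fast thermalization when the nonequilibrium subspace is small and Haar random. Dymarsky and Liu~\cite{DL} conjectured that all states of small energy spread are thermal, which we prove for the present model. Opposite arrows of time are known to emerge on the two sides of a product state~\cite{Guff}, and superpositions of opposite arrows have been studied~\cite{Rubino}. What is new here is that these behaviors account for every state in the shell.

{\it The model.}--- The system has dimension $d$ and Hamiltonian $h(t)$. The bath Hamiltonian $H_B$ has $N$ levels $\epsilon_b$, measured from the working energy. We take $N\to\infty$ with the system fixed, and set
\begin{equation}\label{eq:model}
H(t)=h(t)+H_B+V,\qquad V=\sum_j S_j\otimes Z_j .
\end{equation}
Here $j=\pm1,\dots,\pm m$, with $S_{-j}=S_j^\dagger$ and $Z_{-j}=Z_j^\dagger$. In the eigenbasis of $H_B$, the entries of $Z_1,\dots,Z_m$ are independent centered Gaussians, either all real or all circular complex. Put $v_j(a,b)=\mathbb E|(Z_j)_{ab}|^2$ and $\jb{x}=(1+x^2)^{1/2}$. We make three assumptions.

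(A) \emph{The coupling is dense.} The numbers $\jb{\epsilon_a-\epsilon_b}^2v_j(a,b)$ are uniformly $o((\log N)^{-3})$, and their sums over $a$ are uniformly bounded.

(B) \emph{It has a band profile.} There are strictly positive Schwartz functions $k_j$ and a scale $R=R_N\to\infty$ such that, weakly and uniformly in $|\epsilon_b|\le2R$,
\begin{equation}
\sum_a v_j(a,b)\,\delta(u-\epsilon_a+\epsilon_b)\longrightarrow k_j(u).
\end{equation}

(C) \emph{It is irreducible.} The matrix $\sum_jS_j^\dagger S_j$ is invertible, and $h$ belongs to a class $\cP$ of one of two kinds. In the \emph{driven} case, only scalars commute with all the $S_j$, and $\cP$ consists of all measurable Hermitian $h$ on $\mathbb R$ with $\|h(t)\|\le h_0$. In the \emph{static} case, $\cP$ consists of one constant $H_S$, and only scalars commute with $H_S$ and all the $S_j$.

There is no assumption of weak coupling or of Wigner--Dyson statistics. The standard example has a density of states $\nu(E)=\nu_0e^{\beta E}$ and the variances of the ETH ansatz,
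\begin{equation}
v_j(a,b)=\frac{c_j(\epsilon_a-\epsilon_b)}{\nu[(\epsilon_a+\epsilon_b)/2]} .
\end{equation}
For instance, (A) and (B) hold as $\nu_0\to\infty$ if the $c_j$ are Gaussian functions, $R=\sqrt{\log\nu_0}$, and the levels are the quantiles of $\nu$ on $[-3R,3R]$. Then $k_j(u)=c_j(u)e^{\beta u/2}$, which obeys detailed balance:
\begin{equation}\label{eq:kms}
k_{-j}(-u)=e^{-\beta u}k_j(u).
\end{equation}
Taking all transitions $\ket{s'}\bra{s}$ as the $S_j$ gives the model of Ref.~\cite{GHL} with a smooth profile.

{\it Central Result.}--- We first define the two histories. Let $K_j(t)=\int k_j(u)e^{-iut}du$. We regard a $d\times d$ matrix kernel $X(t,s)$ as an integral operator in time, so that $X^\dagger(t,s)=X(s,t)^\dagger$. Put
\begin{align}
\cS[X](t,s)&=\sum_jK_j(t-s)\,S_j^\dagger X(t,s)S_j,\notag\\
\cS'[X](t,s)&=\sum_jK_j(s-t)\,S_jX(t,s)S_j^\dagger .
\end{align}
With $\Omega=i\partial_t$, the retarded propagator is the solution of the Volterra equation
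\begin{equation}\label{eq:dyson}
(\Omega-h-\Sigma)G=1,\qquad \Sigma=\cS[G],
\end{equation}
that vanishes for $t<s$. We will show that each of the equations
\begin{equation}\label{eq:KB}
F_+=G\,\cS'[F_+]\,G^\dagger,\qquad F_-=G^\dagger\cS'[F_-]\,G
\end{equation}
has exactly one bounded continuous solution with $\Tr F_\pm(t,t)=1$. The matrices $\rho_\pm(t)=F_\pm(t,t)$ are density matrices. The \emph{forward history} $\rho_+(t)$ depends only on the driving before $t$, and the \emph{backward history} $\rho_-(t)$ only on the driving after $t$.

A state of the composite, pure or mixed, is \emph{in the shell} if it gives probability at most $1/R$ to $|H_B|>R$. We write $\rho(t)$ for its reduced density matrix (RDM) at time $t$.

\medskip\noindent{\bf Theorem.} {\it Assume (A)--(C). There is a constant $\tau<\infty$, depending only on the $S_j$, the $k_j$ and $\cP$, such that the following holds almost surely. For every $T>0$ there is an $N_0$ such that, for all $N\ge N_0$, every $h\in\cP$ and every initial state in the shell,
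\begin{equation}\label{eq:main}
\int_0^T\big\|\rho-p\,\rho_+-(1-p)\rho_-\big\|_1^2\,dt\le\tau
\end{equation}
for some nondecreasing function $p:[0,T]\to[0,1]$.}\medskip

Both the state and the driving may be chosen with full knowledge of $V$. The constant $\tau$ does not depend on $T$. However long the window, the RDM is farther than $\eta$ from the mixture for a total time of at most $\tau/\eta^2$.

Monotonicity lets an observation of the system replace an assumption about the bath. Suppose that $\int_0^{t_1}\|\rho-\rho_+\|_1^2dt\le\tau$ has been observed, and let $M=\int_0^{t_1}\|\rho_+-\rho_-\|_1^2dt$. The triangle inequality in \eqref{eq:main} gives $1-p(t)\le2\sqrt{\tau/M}$ throughout $[t_1,T]$. No hidden correlation can make a well-established forward arrow reverse within the window.

Without driving, the two histories coincide.

\medskip\noindent{\bf Corollary.} {\it Assume also \eqref{eq:kms}, and let $h=H_S$ be constant. Then $\rho_+=\rho_-=\rho_\beta$, where
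\begin{equation}\label{eq:rhobeta}
\rho_\beta\propto\int e^{-\beta\omega}\,i\big[G(\omega)-G(\omega)^\dagger\big]\,d\omega .
\end{equation}
Almost surely, for every $T,\delta>0$ and all large $N$:

(i) Every state supported in the spectral subspace $|H|\le R/2$ satisfies
\[
\sup_{t_0\in\mathbb R}\int_{t_0}^{t_0+T}\|\rho(t)-\rho_\beta\|_1^2\,dt\le\tau .
\]

(ii) If its energies also lie in an interval of length $\delta$, then $\|\rho-\rho_\beta\|_1\le C\sqrt{\tau\delta}$, with $C$ an absolute constant.}\medskip

Letting $\delta\to0$ shows that the RDMs of \emph{all} eigenstates with $|E|\le R/2$ converge uniformly to $\rho_\beta$. So $\rho_\beta$ is the reduced microcanonical state of the interacting Hamiltonian. For the smoothed model of Ref.~\cite{GHL}, it is the Gibbs state of $H_S$ at every coupling strength. Part (ii) gives the square-root law proposed in Ref.~\cite{DL} as an upper bound.

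{\it Free Model.}--- Large banded matrices are described by free probability~\cite{Shl}. Let $\cH$ be any Hilbert space carrying bounded operators $\ell_j(t)$ with
\begin{equation}\label{eq:cuntz}
\ell_i(t)^\dagger\ell_j(s)=\delta_{ij}K_j(t-s).
\end{equation}
Put $\ell(t)=\sum_jS_j\otimes\ell_j(t)$. In the interaction picture of the bath, we replace the Schr\"odinger equation by
\begin{equation}\label{eq:free}
L\psi=0,\qquad L=\Omega-h-\ell-\ell^\dagger ,
\end{equation}
for $\psi(t)\in\mathbb C^d\otimes\cH$. Creation operators on a full Fock space give one realization of \eqref{eq:cuntz}, and the vacuum represents an uncorrelated bath. States tailored to $V$ can lead to other realizations, so we must allow them all.

\medskip\noindent{\bf Proposition.} {\it There is a $\tau_0<\infty$ such that, for every realization of \eqref{eq:cuntz}, every $h\in\cP$ and every normalized solution of \eqref{eq:free}, the bound \eqref{eq:main} holds on the whole real line with $\tau_0$ in place of $\tau$.}\medskip

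Section III of the Supplemental Material deduces the Theorem from this Proposition, using the norm estimates of Refs.~\cite{BBvH,HT}. Section IV proves the Corollary.

For vector-valued functions $x,y$, let $F_{x,y}(t,s)=\Tr_{\cH}\ket{x(t)}\bra{y(s)}$. For a system kernel $X$, Eq.~\eqref{eq:cuntz} gives
\begin{equation}\label{eq:rules}
\ell^\dagger X\ell=\cS[X],\qquad F_{\ell x,\ell y}=\cS'[F_{x,y}].
\end{equation}
Hence $L=(1-\ell^\dagger G)G^{-1}(1-G\ell)$, a time-dependent form of Haagerup's factorization~\cite{Haagerup}. The same holds with $G^\dagger$ in place of $G$. This singles out two kinds of solutions: \emph{retarded waves}, with $y=G\ell y$, and \emph{advanced waves}, with $z=G^\dagger\ell z$. By \eqref{eq:rules}, their kernels obey the two equations \eqref{eq:KB}. We will show that every solution is the sum of one wave of each kind, up to a square-integrable defect.

{\it Derivation.}--- From here on, constants depend only on the $S_j$, the $k_j$ and $\cP$. The damping operator is
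\begin{equation}
P=i(\Sigma-\Sigma^\dagger).
\end{equation}
Define $\cT_+X=G\cS'[X]G^\dagger$, $\cT_-X=G^\dagger\cS'[X]G$ and $\cT_0X=G\cS'[X]G$. We need three lemmas, which are proved in Secs.~I and II of the Supplemental Material.

\medskip\noindent{\bf Lemma 1.} {\it (a) $P\ge0$, the operator $G$ is the inverse of $\Omega-h-\Sigma$ on $L^2$, and $\|G(t,s)\|\le C_n\jb{t-s}^{-n}$ for all $n$.

(b) There is a $\gamma>0$ such that, for each bounded continuous $f:\mathbb R\to\mathbb C^d\otimes\cH$, the equation
\begin{equation}\label{eq:w}
Pw+\gamma(w-G\ell w)=f
\end{equation}
has a continuous solution with $\|w\|_\infty\le C\|f\|_\infty$.}

\medskip\noindent{\bf Lemma 2.} {\it The bounded continuous fixed points of $\cT_\pm$ are the multiples of one positive kernel $F_\pm$ with $\Tr F_\pm(t,t)=1$. The only such fixed point of $\cT_0$ is zero.}

\medskip\noindent{\bf Lemma 3.} {\it Let $e\ge0$ satisfy $e(s)\le2\jb{t-s}^2e(t)$. Let $\sigma\in\{+,-,0\}$, and let $X$ be a bounded continuous kernel with
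\[
\|(X-\cT_\sigma X)(t,s)\|\le e(t)+e(s).
\]
If $\sigma=\pm$, assume also that $\Tr X(t,t)=0$ for all $t$. Then $\|X(t,t)\|\le Ce(t)$.}\medskip

By the decay in Lemma 1, the inverse relations for $G$ and $G^\dagger$ extend to bounded Lipschitz functions.

Let $\psi$ be a normalized solution of \eqref{eq:free}, and put
\[
f=i(\ell^\dagger-\Sigma^\dagger)\psi .
\]
By \eqref{eq:rules}, $f$ equals $P\psi$ for a retarded wave and vanishes for an advanced one. We would like to call $P^{-1}f$ the retarded part of $\psi$. Since $P$ has no bounded inverse, we solve \eqref{eq:w} instead and define
\begin{equation}
y=G\ell w,\qquad z=\psi-y,\qquad D=w-y .
\end{equation}
These functions are bounded by a constant, and $y$ and $z$ are Lipschitz. We have $G^{-1}y=\ell w$, $\ell^\dagger y=\Sigma w$ and $f-Pw=\gamma D$. Therefore
\begin{align}
Ly=-Lz&=(\ell-\Sigma)D,\label{eq:Ly}\\
(\ell^\dagger-\Sigma^\dagger)z&=-if-\Sigma w+\Sigma^\dagger(w-D)\notag\\
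&=-(i\gamma+\Sigma^\dagger)D.\label{eq:lz}
\end{align}
We measure the defect near time $t$ by
\begin{equation}
e(t)=\int\jb{t-s}^{-2}\|D(s)\|\,ds .
\end{equation}
It obeys $e(s)\le2\jb{t-s}^2e(t)$. A rapidly decaying kernel therefore maps $D$, or any function of size $O(e)$, to a function of size $O(e)$.

We now prove the $H$-theorem. Let $\theta$ be the indicator of $[t_1,t_2]$, and let $(\cdot,\cdot)$ denote the scalar product integrated over time. Since $\partial_t\|z\|^2=2\Imag\langle z,Lz\rangle$, Eq.~\eqref{eq:Ly} gives
\[
\|z(t_2)\|^2-\|z(t_1)\|^2=2\Imag\big((\Sigma^\dagger-\ell^\dagger)\theta z,D\big).
\]
By \eqref{eq:lz},
\begin{align*}
(\Sigma^\dagger-\ell^\dagger)\theta z={}&\theta(i\gamma+\Sigma^\dagger)\theta D\\
&+\theta\Sigma^\dagger(1-\theta)D+[\Sigma^\dagger,\theta]z .
\end{align*}
The first term contributes $-(\theta D,(2\gamma+P)\theta D)$. The kernels in the other two terms decay rapidly and only connect times on opposite sides of $t_1$ or $t_2$. As $z$ and $D$ are bounded, they contribute at most $C_1[e(t_1)+e(t_2)]$. Using $P\ge0$, we obtain
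\begin{multline}\label{eq:H}
\|z(t_2)\|^2+2\gamma\int_{t_1}^{t_2}\|D\|^2dt\\
\le\|z(t_1)\|^2+C_1[e(t_1)+e(t_2)].
\end{multline}
The right side is bounded independently of $t_1$ and $t_2$. Hence $\int\|D\|^2dt\le C$, and Young's inequality gives
\begin{equation}\label{eq:eL2}
\int_{-\infty}^\infty e(t)^2dt\le C .
\end{equation}
Thus the defect uses up advanced weight, of which there is a finite supply.

Next we identify the RDM. Equations \eqref{eq:Ly} and \eqref{eq:lz} imply
\[
(\Omega-h-\Sigma^\dagger)z=\ell z+(\Sigma-\Sigma^\dagger-\ell-i\gamma)D .
\]
Together with $y-G\ell y=G\ell D$, this shows that
\begin{equation}
y=G\ell y+O(e),\qquad z=G^\dagger\ell z+O(e).
\end{equation}
By \eqref{eq:rules}, the kernels $F_{y,y}$, $F_{z,z}$ and $F_{y,z}$ are fixed by $\cT_+$, $\cT_-$ and $\cT_0$, respectively, up to $O(e(t)+e(s))$. Lemma 3 gives $F_{y,z}(t,t)=O(e)$, so the two waves do not interfere in the RDM.

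Let $n(t)=\|y(t)\|^2$. By \eqref{eq:Ly}, $|\dot n|\le C(\|D\|+e)$, and so $|n(t)-n(s)|\le C\jb{t-s}^3e(t)$. The kernel $n(t)F_+(t,s)$ therefore satisfies
\[
nF_+-\cT_+(nF_+)=[n,G]\,\cS'[F_+]\,G^\dagger=O(e(t)).
\]
The difference $F_{y,y}-nF_+$ has zero trace on the diagonal, so Lemma 3 applies to it. The same argument applies to $z$. Since $\psi=y+z$,
\begin{equation}\label{eq:mix}
\rho=\|y\|^2\rho_++\|z\|^2\rho_-+O(e).
\end{equation}
Taking the trace gives $\|y\|^2+\|z\|^2=1+O(e)$.

Finally, put $q(t)=\inf_{s\le t}\{\|z(s)\|^2+C_1e(s)\}$. This function is nonincreasing, and \eqref{eq:H} gives $|q-\|z\|^2|\le C_1e$. With $p=1-\min(q,1)$, Eq.~\eqref{eq:mix} becomes $\rho=p\rho_++(1-p)\rho_-+O(e)$. The Proposition follows from \eqref{eq:eL2}.

{\it Discussion.}--- The two histories do differ under driving. Assume \eqref{eq:kms}, and let $h=H_S$ except during a short pulse that rotates $\rho_\beta$ into a different state. Then $\rho_+$ is thermal until the pulse knocks it out of equilibrium. In contrast, $\rho_-$ leaves equilibrium in advance, and the pulse restores it. For a real coupling, Loschmidt's reversal turns one kind of history into the other, so a statement about all states must include both. The weight $p$ can also change. In the free model, a product state with the vacuum approaches $\rho_-$ in its past and $\rho_+$ in its future.

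Our splitting is related to the incoming and outgoing waves of Lax and Phillips~\cite{LaxP} and to the nonbacktracking decomposition of eigenfunctions on graphs~\cite{AS}. Monotone observables are known for Hamiltonians with continuous spectrum~\cite{Strauss}. Here the monotone quantity also determines the RDM. Uniformity over all states has a precedent in the unique ergodicity of free shifts~\cite{AD}.

The result has limits. We take $N\to\infty$ before $T\to\infty$, so recurrences at times that grow with $N$ are allowed. Our compactness arguments give no value for $\tau$ and no rate in $N$, whereas Refs.~\cite{CES,ER} obtain optimal rates for individual eigenvectors in their ensembles. Smoothness and strict positivity of the profiles are used in the proof, so a sharp band edge is not covered. We also do not expect a size-independent $\tau$ in an extended lattice, where energy must diffuse.

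In summary, a random-matrix bath satisfying (A)--(C) leaves the system very little freedom. Apart from a square-integrable transient, all the details of the initial state enter the reduced dynamics through one monotone function of time.

\clearpage
\onecolumngrid
\section{Supplemental Material}

\subsection{I. The retarded propagator}

Take the full Fock space over $\bigoplus_jL^2(k_j\,du)$, with vacuum $\ket0$, and let $\ell_j(t)$ create the function $e^{iut}$ in the $j$th summand. Then \eqref{eq:cuntz} holds. Let $U(t,s)$ be the unitary propagator of \eqref{eq:free}, and put $\cA(t,s)=\bra0U(t,s)\ket0$. Vacuum expectations are sums over noncrossing pairings. Pairing the latest vertex in the Dyson series shows that
\begin{equation}\label{eq:GA}
G(t,s)=-i\,1_{t\ge s}\,\cA(t,s)
\end{equation}
solves \eqref{eq:dyson}. The solution is unique by Gr\"onwall's inequality. Thus $\|G(t,s)\|\le1$, $G$ is uniformly Lipschitz on $\{t\ge s\}$, and the kernel of $\Sigma$ decays rapidly in $t-s$. Also $\cA=i(G-G^\dagger)$ and $P=\cS[\cA]$.

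The next estimate says that damping acts on every function of moderate frequency. Put $\Xi=(1+\Omega^2)^{-1}$.

\medskip\noindent{\bf Lemma 4.} {\it Let $J_j(t)$ be bounded Lipschitz families of maps from $\mathbb C^d$ to a Hilbert space, with $W(t)=\sum_jJ_j(t)^\dagger J_j(t)\ge c>0$. For either choice of sign, let
\[
X(t,s)=\sum_jK_j(\pm(t-s))\,J_j(t)^\dagger J_j(s).
\]
Then $X\ge0$, and $\Xi\le\eta+C_\eta X$ on $L^2$ for each $\eta>0$. The constant $C_\eta$ depends on the $J_j$ only through their bounds, their Lipschitz constants and $c$.}

\medskip\noindent{\it Proof.} By Fourier transformation,
\begin{equation}\label{eq:form}
(\phi,X\phi)=2\pi\sum_j\big(J_j\phi,\,k_j(\pm\Omega)J_j\phi\big)\ge0 .
\end{equation}
Multiplication by a bounded Lipschitz function is bounded on the Sobolev space $H^1$, and by duality on $H^{-1}$. Since $\phi=\sum_jW^{-1}J_j^\dagger(J_j\phi)$, we get $(\phi,\Xi\phi)\le C\sum_j(J_j\phi,\Xi J_j\phi)$. Each $k_j$ is continuous and positive, so $\jb u^{-2}\le\eta+C_\eta k_j(\pm u)$. Insert this bound and rescale $\eta$. $\square$

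\medskip\noindent{\it Proof of Lemma 1(a).} Lemma 4 applies to $P$, with $J_j(t)\xi=U(0,t)(S_j\xi\otimes\ket0)$. Let $B=\Omega-h-\Sigma$, with domain $H^1$. Then $2\Imag(\phi,B\phi)=(\phi,P\phi)$.

Suppose that $\|\phi\|_2=1$ and $\|B\phi\|_2\le1$. Then $\|\phi\|_{H^1}\le C$, so $(\phi,\Xi\phi)\ge C^{-2}$. Lemma 4 with $\eta=C^{-2}/2$ gives $(\phi,P\phi)\ge c$, and hence $\|B\phi\|_2\ge c/2$. The same argument applies to $B^\dagger$. So $B$ is invertible, and both $B^{-1}$ and its adjoint are bounded from $L^2$ to $H^1$.

For $\eta>0$, the kernel $e^{-\eta(t-s)}G(t,s)$ is a bounded right inverse of $\Omega+i\eta-h-\Sigma_\eta$, where $\Sigma_\eta(t,s)=e^{-\eta(t-s)}\Sigma(t,s)$. As $\eta\to0$, we have $\Sigma_\eta\to\Sigma$ in norm. Therefore $G=B^{-1}$, and
\begin{equation}\label{eq:GXi}
GG^\dagger\le C\,\Xi .
\end{equation}

Call a bounded operator $X$ \emph{local} if $u\mapsto e^{iut}Xe^{-iut}$ is smooth in norm. Products and bounded inverses of local operators are local, with bounds given by the Leibniz rule. The iterated commutators of a local operator with $t$ are bounded. For unit intervals $I,I'$, this gives
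\begin{equation}\label{eq:block}
\|1_IX1_{I'}\|\le C_n\jb{\operatorname{dist}(I,I')}^{-n}.
\end{equation}
The operator $\Sigma$ is local, and $e^{iut}Be^{-iut}-B=u+\Sigma-e^{iut}\Sigma e^{-iut}$. Hence $G$ is local. If $\|G(t,s)\|=g$ with $t-s>2$, the Lipschitz bound lets us test $G$ on intervals of length $cg$ around $t$ and $s$. The block in \eqref{eq:block} then has norm at least $c'g^2$. This proves the pointwise decay. $\square$

\medskip\noindent{\it Proof of Lemma 1(b).} Put $b=\gamma(P+\gamma)^{-1}$, so that $\|b\|\le1$ and $bPb\le\gamma$. By \eqref{eq:GXi} and Lemma 4, $bGG^\dagger b\le C(\eta+C_\eta\gamma)$. Choose first $\eta$ and then $\gamma$ so small that $\|bG\ell\|\le1/2$. This choice is uniform because $\|\ell\|^2=\|\sum_jK_j(0)S_j^\dagger S_j\|$ in every realization.

Now $P+\gamma-\gamma G\ell=(P+\gamma)(1-bG\ell)$ is local and invertible. By \eqref{eq:block}, its inverse acts on functions whose $L^2$ norms on unit intervals are bounded. This gives a solution $w$ of \eqref{eq:w} in that class. The identity $\gamma w=f-Pw+\gamma G\ell w$ shows that $w$ is continuous and that $\|w\|_\infty\le C\|f\|_\infty$. $\square$

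\medskip We record two consequences. First, $BG=1$ and the decay of $G$ imply
\begin{equation}\label{eq:lip}
\int\|G(t,r)-G(t',r)\|\,dr\le C|t-t'|,
\end{equation}
and likewise for $G^\dagger$. For a bounded kernel $X$, each $\cT_\sigma X$ is therefore Lipschitz and decays rapidly in $t-s$, with bounds proportional to $\|X\|_\infty=\sup_{t,s}\|X(t,s)\|$.

Second, $\cP$ is invariant under time shifts and sequentially compact in the weak-$*$ topology of $L^\infty$. Let $U_h$ be the propagator of $h$ alone. If $h_n\to h$, then $U_{h_n}\to U_h$ locally uniformly, by the Arzel\`a--Ascoli theorem and the integral equation. The Dyson series then gives pointwise convergence of the propagators $G$. By dominated convergence, we may pass to the limit in $\cT_\sigma X_n$ whenever $h_n\to h$ and $X_n\to X$ boundedly and pointwise.

\subsection{II. Uniqueness and stability of the two histories}

\noindent{\it Proof of Lemma 2.} Consider first $\cT_0$. The value $(\cT_0X)(t,s)$ involves $X(t',s')$ only for $t'\le t$ and $s'\ge s$. For a bounded fixed point, put $\mu(r)=\sup_{s-t\ge r}\|X(t,s)\|$. For any $r_0$ and all $r\ge r_0$,
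\[
\mu(r)\le C\int_r^\infty(r'-r_0)\sum_j|K_j(r')|\,\mu(r')\,dr' .
\]
The weight is integrable, so Gr\"onwall's inequality gives $\mu=0$.

The substitution $t\to-t$ turns $\cT_-$ into the map $\cT_+$ for the driving $-h(-t)$ and the profiles $k_j(-u)$. These obey the same hypotheses. It remains to treat $\cT_+$, which we do in four steps. Call a fixed point \emph{normalized} if it is positive and $\Tr F(t,t)=1$. Such a kernel has $\|F\|_\infty\le1$.

\smallskip\emph{Step 1: the trace is conserved.} Let $F$ be a bounded Hermitian fixed point and $Y=\cS'[F]$. Then $(\Omega-h)F=\Sigma F+YG^\dagger$. The definitions of $\cS$ and $\cS'$ give $\Tr(\Sigma F)(t,t)=\Tr(GY)(t,t)$. Hence
\[
\frac{d}{dt}\Tr F(t,t)=2\Imag\Tr\big(hF+GY+YG^\dagger\big)(t,t)=0 .
\]

\emph{Step 2: a normalized fixed point exists.} Work in Fock space. For a unit vector $\xi\in\mathbb C^d$, let $y$ vanish before $t_0$ and solve the Volterra equation
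\[
y=iG(\cdot,t_0)\xi\otimes\ket0+G\ell y .
\]
For $t>t_0$ we have $\ell^\dagger y=\Sigma y$ and $By=\ell y$, so $Ly=0$. Thus $y(t)=U(t,t_0)\,\xi\otimes\ket0$. The range of each $\ell_j(t)$ is orthogonal to the vacuum, so
\[
F_{y,y}(t,s)=G(t,t_0)\ket\xi\bra\xi G(s,t_0)^\dagger+(\cT_+F_{y,y})(t,s).
\]
These kernels are uniformly Lipschitz for $t,s\ge t_0$. As $t_0\to-\infty$ they have limit points, and each limit point is a normalized fixed point.

\smallskip\emph{Step 3: normalized fixed points satisfy $F(t,t)\ge c>0$.} Factorize the positive kernel as $F(t,s)=J(t)^\dagger J(s)$. Then $Y=\cS'[F]$ has the form in Lemma 4, with $J_j=JS_j^\dagger$. For $\phi_t(s)=G(t,s)^\dagger\xi$, the fixed point equation gives
\[
\langle\xi,F(t,t)\xi\rangle=(\phi_t,Y\phi_t),\qquad
\|J(t)\xi-J(t')\xi\|^2\le\|Y\|_\infty\|\phi_t-\phi_{t'}\|_{L^1}^2 .
\]
By \eqref{eq:lip}, $J$ is uniformly Lipschitz. By \eqref{eq:form} and continuity, $F(t,t)\xi=0$ exactly when $J(s)S_j^\dagger G(t,s)^\dagger\xi=0$ for all $j$ and all $s\le t$. The range $\cE(t)\ne0$ of $F(t,t)$ therefore satisfies
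\[
\cE(t)=\operatorname{span}\{G(t,s)S_j\cE(s):\ s\le t,\ j\}.
\]
Taking $s=t$ shows that every $S_j$ preserves $\cE(t)$. Since $\sum_jS_{-j}S_j$ is invertible, the spaces $S_j\cE(t)$ span $\cE(t)$. Hence $G(t,s)\cE(s)\subset\cE(t)$ for $s\le t$.

By \eqref{eq:dyson}, $iG(t,s)=U_h(t,s)+O((t-s)^2)$, which is invertible for short times. So $\dim\cE(t)$ is nondecreasing, and it is constant on some half-line $(-\infty,t_*]$. Composing many short steps gives $\cE(t)=U_h(t,s)\cE(s)$ on that half-line.

In the driven case, $\cE(t)=\mathbb C^d$ at once, because its projector commutes with every $S_j$. In the static case, analyticity in time shows that the projector onto $\cE(t_*)$ lies in the commutant $\mathcal C$ of all the matrices $e^{iH_Sr}S_je^{-iH_Sr}$, $r\in\mathbb R$. This $*$-algebra is spanned by elements $X$ with $[H_S,X]=\omega X$. For such an $X\ne0$, the matrix $X^\dagger X$ commutes with $H_S$ and the $S_j$, so it is a scalar and $X$ is invertible. The trace of $X^{-1}H_SX=H_S+\omega$ gives $\omega=0$, and so $X$ is a scalar. Thus $\mathcal C$ is trivial and $\cE(t_*)=\mathbb C^d$.

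In both cases $F(t,t)$ is invertible for all $t$. By the end of Sec.~I, the set of pairs $(h,F)$ with $F$ normalized is compact and shift invariant. The lower bound is therefore uniform.

\smallskip\emph{Step 4: uniqueness.} We use an operator version of the drift and minorization argument for Markov chains~\cite{MT}. The formula
\[
\cS'[X]=\sum_j\int k_j(u)\,S_je^{iut}Xe^{-iut}S_j^\dagger\,du
\]
defines a positive map on bounded operators. It satisfies $\cS'[\Xi]\le C\Xi$, because $\jb{\omega+u}^{-2}\le2\jb u^2\jb\omega^{-2}$. Put $\Phi(X)=\cS'[GXG^\dagger]$. Let $F$ be normalized and $Y=\cS'[F]$, so that $\Phi(Y)=Y$. By Step 3, Lemma 4 applies to $Y$. With \eqref{eq:GXi}, it gives
\[
\Phi(1)\le C\,\Xi\le\tfrac12+C'Y,\qquad\text{and hence}\qquad\Phi^n(1)\le2^{-n}+2C'Y .
\]
Let $F'$ be any bounded Hermitian fixed point. Then $Y'=\cS'[F']$ is fixed by $\Phi$ and has operator norm at most $C\|F'\|_\infty$. So $\pm Y'\le C\|F'\|_\infty\Phi^n(1)$ for all $n$. Letting $n\to\infty$ and conjugating by $G$, we find
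\begin{equation}\label{eq:harnack}
\pm F'\le C\|F'\|_\infty F .
\end{equation}

Let $\kappa\le1$ be the largest number such that $F\ge\kappa F'$ for all normalized $F$ and $F'$. By \eqref{eq:harnack}, $\kappa>0$. If $\kappa<1$, then $(F-\kappa F')/(1-\kappa)$ is normalized, so it dominates $\kappa F'$. This gives $F\ge(2\kappa-\kappa^2)F'$, a contradiction. Hence $\kappa=1$ and the normalized fixed point $F_+$ is unique.

For a Hermitian fixed point $F'$, the kernel $F'+C\|F'\|_\infty F_+$ is positive, so it is a multiple of $F_+$ by Step 1. A general fixed point splits into Hermitian and anti-Hermitian parts. $\square$

\medskip By uniqueness, the whole family in Step 2 converges. Thus $\rho_+(t)$ is the limit of the RDM of a product state with the vacuum prepared at $t_0\to-\infty$, and it depends only on the earlier driving. Uniqueness and compactness also show that this convergence is uniform in $h$, and that $h_n\to h$ implies locally uniform convergence of $\rho_+$. The reversed statements hold for $\rho_-$.

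\medskip\noindent{\it Proof of Lemma 3.} We first claim that
\begin{equation}\label{eq:apriori}
\|X\|_\infty\le C\|X-\cT_\sigma X\|_\infty
\end{equation}
for all bounded continuous $X$, subject to the trace condition if $\sigma=\pm$. Otherwise there are $h_n$ and $X_n$ with $\|X_n\|_\infty=1$ and $\|X_n-\cT_\sigma X_n\|_\infty\to0$. The kernels $\cT_\sigma X_n$ are uniformly Lipschitz and decay uniformly in $t-s$. After a time shift, $\|(\cT_\sigma X_n)(0,s_n)\|\ge1/2$ with $s_n$ bounded. A subsequence then converges to a nonzero bounded fixed point, which has zero trace if $\sigma=\pm$. This contradicts Lemma 2.

Now fix $t_0$ and let $\vartheta(t)=(1+|t-t_0|/\lambda)^{-2}$ with $\lambda\ge1$. We have
\[
\left|\frac{\vartheta(t)\vartheta(s)}{\vartheta(t')\vartheta(s')}-1\right|\le\frac C\lambda\jb{t-t'}^2\jb{s-s'}^2 .
\]
The decay of $G$ gives $\|\vartheta(\cT_\sigma X)\vartheta-\cT_\sigma(\vartheta X\vartheta)\|_\infty\le C\lambda^{-1}\|\vartheta X\vartheta\|_\infty$. Also $\vartheta(t)e(t)\le2\lambda^2e(t_0)$. Applying \eqref{eq:apriori} to $\vartheta X\vartheta$ yields
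\[
\|\vartheta X\vartheta\|_\infty\le C\lambda^2e(t_0)+C\lambda^{-1}\|\vartheta X\vartheta\|_\infty .
\]
For a sufficiently large constant $\lambda$ the last term can be absorbed. Since $\vartheta(t_0)=1$, the lemma follows. $\square$

\subsection{III. From random matrices to the free model}

We use two published results.

\smallskip\emph{Concentration of the spectrum} (Theorem 2.1 of Ref.~\cite{BBvH}). Let $X=A_0+\sum_rg_rA_r$, where the $A_r$ are Hermitian $n\times n$ matrices and the $g_r$ are independent standard real Gaussians. Let $X_{\rm free}=A_0\otimes1+\sum_rA_r\otimes s_r$, with free semicircular variables $s_r$. Put $\sigma^2=\|\sum_{r\ge1}A_r^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-x^2}$, the spectrum of $X$ lies within distance
\[
C\big[(\mathsf v\sigma)^{1/2}(\log n)^{3/4}+\mathsf vx\big]
\]
of the spectrum of $X_{\rm free}$. Here $C$ is universal.

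\smallskip\emph{Linearization} (Theorem 2.4 of Ref.~\cite{HT}). Let $x_1,\dots,x_k$ and $x_1',\dots,x_k'$ be self-adjoint elements of two unital $C^*$-algebras. Suppose that the spectrum of $a_0\otimes1+\sum_ia_i\otimes x_i$ is contained in that of $a_0\otimes1+\sum_ia_i\otimes x_i'$, for all Hermitian matrices $a_i$ of any size with entries in $\mathbb Q+i\mathbb Q$. Then $x_i'\mapsto x_i$ extends to a unital $*$-homomorphism of the generated algebras.

\medskip\noindent{\it Proof of the Theorem.} Write $Z_j=\sum_rg_rA_{j,r}$ and $Z_j(t)=e^{iH_Bt}Z_je^{-iH_Bt}$. Let $l_r$ be creation operators on a full Fock space, with $l_r^\dagger l_{r'}=\delta_{rr'}$, and take $s_r=l_r+l_r^\dagger$. The free version of $Z_j(t)$ is $\ell_j^N(t)+\ell_{-j}^N(t)^\dagger$, where
\[
\ell_j^N(t)=\sum_re^{iH_Bt}A_{j,r}e^{-iH_Bt}\otimes l_r .
\]
These operators satisfy
\begin{equation}\label{eq:finiteN}
\ell_i^N(t)^\dagger\ell_j^N(s)=\mathbb E\big[Z_i(t)^\dagger Z_j(s)\big]
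=\delta_{ij}\sum_{a,b}v_j(a,b)\,e^{-i(\epsilon_a-\epsilon_b)(t-s)}\ket b\bra b+o(1)
\end{equation}
in norm. The error occurs only for real entries and $i=-j$, and it is at most $\max_av_j(a,a)$.

Let $Q=\chi(H_B/R)$, where $0\le\chi\le1$ is $1$-Lipschitz, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By (A), (B) and \eqref{eq:finiteN},
\begin{equation}\label{eq:Q}
\|[Q,\ell_j^N(t)]\|\le C/R,\qquad
\big\|Q\big(\ell_i^N(t)^\dagger\ell_j^N(s)-\delta_{ij}K_j(t-s)\big)\big\|\to0 .
\end{equation}
In this section, constants may also depend on the bounds in (A). They do not enter $\tau$.

Consider the countable family formed by $Q$ and by the real and imaginary parts of the operators $[H_B,Z_j]$ and $Z_j(t)$, $t\in\mathbb Q$. Any fixed expression $a_0\otimes1+\sum_ia_i\otimes x_i$ in this family is a Gaussian matrix. By (A) it has $\sigma=O(1)$. Its covariance matrix splits into blocks of bounded size, one for each unordered pair $\{a,b\}$, so (A) also gives $\mathsf v^2=o((\log N)^{-3})$.

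Apply the concentration bound with $x=\log N$, and then the Borel--Cantelli lemma. Almost surely, for every such expression with rational coefficients, the spectrum lies within $o(1)$ of that of its free version. Fix a realization with this property. In particular, $\|Z_j\|$ and $\|[H_B,Z_j]\|$ stay bounded, so the $Z_j(t)$ are Lipschitz in $t$ uniformly in $N$. The same holds for the $\ell_j^N(t)$ by (A).

Set $\tau=\tau_0+1$. Suppose that for some $T$ the conclusion fails along a subsequence, for states $\varrho_N$ in the shell and drivings $h_N$. Passing to a further subsequence, we may assume that $h_N\to h\in\cP$.

Form the $C^*$-algebras of bounded sequences modulo sequences that tend to zero in norm, one for the matrices and one for their free versions. In such an algebra, the spectrum of a self-adjoint sequence is the set of subsequential limits of points of its spectra. The approximate spectral inclusions therefore become exact. Linearization, applied to each finite subfamily, gives a unital $*$-homomorphism $\pi$ with
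\[
\pi(Q)=Q,\qquad\pi\big(\ell_j(t)+\ell_{-j}(t)^\dagger\big)=Z_j(t).
\]
Here each symbol denotes the class of the corresponding sequence. The relation extends to all real $t$ by the Lipschitz bounds.

The limit of $\Tr(\varrho_N\,\cdot\,)$ along a nonprincipal ultrafilter is a state on the algebra of matrix sequences, tensored with the system matrices. It gives $Q$ expectation $1$, because the $\varrho_N$ are in the shell. Pull this state back by $\mathrm{id}\otimes\pi$. Then extend it, by the Hahn--Banach theorem, to a state on the $C^*$-algebra generated by the system matrices, $Q$ and the $\ell_j(t)$.

Its Gelfand--Naimark--Segal representation acts on a space $\mathbb C^d\otimes\cH$ and has a cyclic unit vector $\psi(0)$. By \eqref{eq:Q}, $Q$ is central. Since $0\le Q\le1$ and $Q$ has expectation $1$, it is represented by the identity. The second relation in \eqref{eq:Q} now gives \eqref{eq:cuntz} exactly.

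Let $\rho(t)$ be the RDM of the solution of \eqref{eq:free} that starts from $\psi(0)$. In the interaction picture of $H_B+h_N$, the RDM $\rho_N(t)$ is given by a Dyson series in the $Z_j(t)$, with coefficients built from $U_{h_N}$ and the $S_j$. The series and its Riemann sums converge uniformly in $N$. Hence $\rho_N\to\rho$ along the ultrafilter, uniformly on $[0,T]$. By Sec.~II, the histories $\rho_\pm$ of $h_N$ converge uniformly on $[0,T]$ to those of $h$.

Take the function $p$ that the Proposition provides for $\rho$. With this $p$, the integrals in \eqref{eq:main} for $\rho_N$ have a limit of at most $\tau_0$. But each of them exceeds $\tau_0+1$, a contradiction. $\square$

\subsection{IV. The undriven system}

\noindent{\it Proof of the Corollary.} For constant $h$, the kernels $G$, $\cA$ and $P$ depend only on $t-s$. Write $X(t-s)=\int X(\omega)e^{-i\omega(t-s)}d\omega/2\pi$. The resolvent identity and the definition of $\cS$ give
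\[
\cA=GPG^\dagger=G^\dagger PG,\qquad
P(\omega)=\sum_j\int k_j(u)\,S_j^\dagger\cA(\omega-u)S_j\,du .
\]
Also $\cA(\omega)\ge0$ and $\int\cA(\omega)\,d\omega=2\pi$.

We first check that the integral in \eqref{eq:rhobeta} converges. By \eqref{eq:GXi}, the function $a(\omega)=\|\cA(\omega)\|$ obeys $a\le C\jb\omega^{-2}\sum_jk_j*a$. Put $I_n=\int\min(e^{-\beta\omega},n)\,a(\omega)\,d\omega$. The part of this integral with $|\omega|>\lambda$ is at most
\[
C\lambda^{-2}I_n\sum_j\int k_j(u)\max(1,e^{-\beta u})\,du .
\]
The last integrals are finite by \eqref{eq:kms}. For a large fixed $\lambda$, this part is at most $I_n/2$. Hence $I_n$ is bounded in $n$.

So $F(\omega)=e^{-\beta\omega}\cA(\omega)$ defines a bounded positive kernel. Detailed balance gives
\[
\cS'[F](\omega)=\sum_j\int k_j(u)\,S_jF(\omega+u)S_j^\dagger\,du=e^{-\beta\omega}P(\omega).
\]
Thus $F$ solves both equations \eqref{eq:KB}, and Lemma 2 gives $\rho_+=\rho_-=\rho_\beta$.

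For (i), let $X=1(|H_B|>R)\,1(|H|\le R/2)$. Then $\|H_BX-XH\|\le\|H_S+V\|$, so
\[
R\|X\|\le\|H_BX\|\le\tfrac12R\|X\|+\|H_S+V\| .
\]
By Sec.~III, $\|V\|$ stays bounded, and hence $\|X\|^2\le1/R$ for large $N$. A state supported in $|H|\le R/2$ is therefore in the shell at all times. The Theorem applies with any $t_0$ as the initial time.

For (ii), the function $\rho(t)-\rho_\beta$ contains only frequencies in $[-\delta,\delta]$. Fix a Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$. Then
\[
\rho(0)-\rho_\beta=\int\delta\,\varphi(\delta t)\,[\rho(t)-\rho_\beta]\,dt .
\]
Split the line into intervals of length $1/\delta$, and apply (i) and the Cauchy--Schwarz inequality on each. This gives
\[
\|\rho(0)-\rho_\beta\|_1\le\sqrt{\tau\delta}\,\sum_{n\in\mathbb Z}\sup_{[n,n+1]}|\varphi| .\qquad\square
\]

Finally, consider the coupling of Ref.~\cite{GHL} with a smooth positive even profile $c$, such as a Gaussian. The variance between two product states is $c(x)\Delta$, where $x$ is their energy difference. We evaluate the composite level spacing $\Delta$ at their mean energy. Let $\varepsilon_s$ be the levels of $H_S$, let $\pi_s\propto e^{-\beta\varepsilon_s}$ be their Gibbs weights, and put $k(x)=c(x)e^{\beta x/2}$.

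The transition $\ket{s'}\bra s$ then has the profile $\pi_{s'}k(u+\varepsilon_{s'}-\varepsilon_s)$, which obeys \eqref{eq:kms}. For $s=s'$ it is shared equally between the labels $j$ and $-j$. Equation \eqref{eq:dyson} is solved by
\[
G_{ss'}(\omega)=\delta_{ss'}\,g(\omega-\varepsilon_s),\qquad g(\omega)^{-1}=\omega-(k*g)(\omega),
\]
with $g$ the retarded solution. Substituting into \eqref{eq:rhobeta} gives $\rho_\beta=\sum_s\pi_s\ket s\bra s$ at every coupling strength.

\end{document}
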